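# Contextual Bandits with Feedback Graphs in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression-based algorithms for contextual bandits with feedback graphs choose each action by solving a convex program built from the whole $K\times K$ graph. We ask how much of the graph has to be read. For every strongly observable graph, $O(K)$ entries and $O(K)$ time per round suffice for regret $\tilde O(\sqrt{\alpha TR})$, where $\alpha$ is the independence number and $R$ is the regret of the regression oracle. Our algorithm samples from a good exploration distribution without computing it, whereas computing one requires $\Omega(\alpha K)$ entries. We also determine, up to logarithmic factors, the best regret of oracle-based learners for every smaller budget, and show that weakly observable graphs can require many more entries.

## 1 Introduction

A feedback graph specifies which losses are revealed when an action is played (Mannor and Shamir, 2011; Alon et al., 2015). Zhang et al. (2023) combined this model with general function approximation. For strongly observable graphs, their algorithm SquareCB.G replaces the number of actions $K$ in the regret of SquareCB (Foster and Rakhlin, 2020) by the independence number $\alpha$.

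This gain matters most when $K$ is large, which is also when it is most expensive. SquareCB selects an action in $O(K)$ time. SquareCB.G solves a convex program with $K^2$ coefficients, and must solve it again in each round because both the predictions and the graph may change. Zhang et al. therefore supply closed forms for four families of graphs. The most general one covers undirected graphs with self-loops, and it still reads up to $\alpha K$ entries.

Is there a rule that is as fast as SquareCB on *every* strongly observable graph? Such a rule sees only a constant number of entries per action, yet it must observe every action often enough, including any that happens to be poorly connected. Even knowing all the degrees does not suggest a solution. If one node is attached to $\sqrt K$ nodes of a clique, then $\alpha=2$, but sampling inversely to degree observes that node with probability $O(1/\sqrt K)$.

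**Contributions.** We show that such a rule exists. Call the reading of one entry of the graph a *probe*.

- For all strongly observable graphs, directed or not, our algorithm SquareCB.P has regret $\tilde O(\sqrt{\alpha TR})$ using $O(K)$ probes and $O(K)$ time in every round (Corollary 3.3).
- With $Q$ probes per round, the optimal regret of oracle-based learners is $\tilde\Theta(\min\{T,\sqrt{\alpha_QTR}\})$ (Corollary 3.3 and Theorem 4.1), where
$$\alpha_Q:=\min\{K,\ \alpha\max\{1,K/Q\}\}.$$
- Any method that outputs its exploration distribution, whether by a solver or by a closed form, needs $\Omega(\alpha K)$ probes (Theorem 4.2). Sampling can therefore be quadratically cheaper than solving.
- For weakly observable graphs with weak domination number $d$, the known rate is attained with $O(Kd\log K)$ probes, and with $O(K)$ probes on average over long horizons (Theorem 3.4). In general, the worst-case count can only be improved by logarithmic factors (Theorem 4.3).

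The main tool is a short recursive procedure whose *expected running times* form a fractional dominating set of weight $O(\alpha\log K)$ (Theorem 3.1). To sample in proportion to running time, it suffices to interrupt the computation at a random moment.

## 2 Problem Setting and Preliminary

There are $K\ge2$ actions and $T$ rounds. In round $t$, the environment uses the past to choose a context $x_t$, a graph $G_t\in[0,1]^{K\times K}$, and the law of a loss vector $\ell_t\in[-1,1]^K$. The learner sees $x_t$ and may adaptively probe the graph. A probe of $(w,v)$ returns an independent bit with mean $G_t(w,v)$. For a *deterministic* graph, meaning one with entries in $\{0,1\}$, this is the entry itself.

The learner then plays $a_t$ and observes the losses of a set $A_t$, which contains each $v$ with probability $G_t(a_t,v)$. Given the past and the environment's choices, $\ell_t$ is independent of $(a_t,A_t)$. This is the informed setting of Zhang et al. (2023), with access to the graph counted.

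**Realizability and Regret.** We assume that the conditional mean of $\ell_{t,a}$ is $f^\star(x_t,a)$ for some $f^\star$ in a class $\mathcal F$ of $[-1,1]$-valued functions. With $\pi^\star(x)\in\arg\min_af^\star(x,a)$, the regret is $\mathrm{Reg}_{\mathsf{CB}}=\sum_t(\ell_{t,a_t}-\ell_{t,\pi^\star(x_t)})$.

**Regression Oracle.** An oracle produces $\hat f_t\in\mathrm{conv}(\mathcal F)$ before round $t$ and is then fed the observed losses. For a known $R\ge1$, it guarantees on every sequence that
$$\sum_{t}\sum_{a\in A_t}(\hat f_t(x_t,a)-\ell_{t,a})^2-\inf_{f\in\mathcal F}\sum_t\sum_{a\in A_t}(f(x_t,a)-\ell_{t,a})^2\le R.$$

**Graphs.** A graph is *self-aware* if its diagonal entries are all 1, and *undirected* if it is symmetric. A deterministic graph is *strongly observable* if each node without a self-loop is observed by all other nodes. It is *weakly observable* if this fails but every node has an observer. The *independence number* is the largest size of a set with no edge between distinct members. The *weak domination number* is the smallest size of a set that observes all nodes without self-loops.

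For a self-aware graph $H$ on a node set $V$, let
$$\kappa(H):=\max_{y\in\Delta(V)}\frac1{y^\top Hy}\in[1,|V|].$$
This quantity does not increase on passing to induced subgraphs. If $H$ is deterministic with independence number $\alpha$, then $\kappa(H)\le2\alpha$ (Lemma D.1). The notation $\tilde O$ hides factors polylogarithmic in $K$ and $T$.

**The Convex Program.** Fix $\gamma>0$, predictions $\hat f\in[-1,1]^K$, and a distribution $p$. Let $W=G^\top p$ be the vector of observation probabilities. SquareCB.G minimizes the following version of the decision-estimation coefficient (Foster et al., 2021):
$$
\begin{aligned}
\overline{\mathsf{dec}}_\gamma(p;\hat f,G)&:=\max_{b\in[K]}\ \sup_{f\in\mathbb R^K}\Big\{(p-e_b)^\top f-\frac\gamma4\sum_aW_a(f_a-\hat f_a)^2\Big\}\\
&=\max_{b\in[K]}\Big\{(p-e_b)^\top\hat f+\frac1\gamma\sum_a\frac{(p_a-\mathbb 1\{a=b\})^2}{W_a}\Big\}.
\end{aligned}\tag{1}
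$$
Let $p_t$ be the conditional law of $a_t$ given the past and the environment's choices. Write $\overline{\mathsf{dec}}_\gamma(p_t)$ for the value of (1) at $p_t$, $\hat f_t(x_t,\cdot)$ and $G_t$.

**Lemma 2.1** (Zhang et al., 2023, proof of Theorem 3.1). *Every learner that feeds its observations to the oracle satisfies* $\mathbb E[\mathrm{Reg}_{\mathsf{CB}}]\le\mathbb E\sum_t\overline{\mathsf{dec}}_\gamma(p_t)+\gamma R/4$.

This lemma involves no importance weights, so the learner does not need to know $p_t$.

## 3 Algorithms and Regret Bounds

### 3.1 Algorithms via Running-Time Sampling

Let $H$ be a self-aware graph on a set $V$ of $n$ nodes. In Algorithm 1, a node $v$ tests random nodes to see whether they observe it, and calls the same procedure on each observer it finds. It stops as soon as these calls have used as many probes as $v$ has made itself. A node with few observers thus runs for a long time, unless those observers run for a long time themselves.

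> **Algorithm 1.** $\mathsf{Hold}(v,B)$, for a node $v\in V$ and an integer budget $B\ge0$.
>
> 1. If $B=0$, return 0. Otherwise set $i\leftarrow0$ and $u\leftarrow0$.
> 2. Increase $i$ and $u$ by one. Draw $w$ uniformly from $V$ and probe $H(w,v)$.
> 3. If the probe returns 1, set $u\leftarrow u+\mathsf{Hold}(w,\ \min\{2i,B\}-u)$.
> 4. If $u=\min\{2i,B\}$, return $u$. Otherwise go to step 2.

Every call uses fresh randomness. The return value is the total number of probes made, and it never exceeds $B$. Define
$$L_v:=\tfrac12\mathsf{Hold}(v,2n),\qquad\mu_v:=\mathbb E[L_v]/n.$$

**Theorem 3.1.** *For every self-aware graph $H$, with $\kappa=\kappa(H)$,*
$$\sum_{w\in V}H(w,v)\mu_w\ge\frac13\quad\text{for all }v\in V,\qquad\text{and}\qquad1\le\|\mu\|_1\le\min\Big\{n,\ 4\kappa\ln\frac{en}\kappa\Big\}.$$

The proof, in Appendix A.1, identifies $L_v$ with the ruin time of a random walk whose jumps are the running times of the observers of $v$.

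We next bring in the predictions. Let $a_1$ and $a_2$ be the actions with the smallest and second smallest predicted loss, and define the scaled gaps $g_a=\gamma(\hat f_a-\hat f_{a_1})\in[0,2\gamma]$. Given a probe budget $Q\ge5$, set
$$q=\min\{K,\lfloor Q/5\rfloor\},\qquad m=\lceil K/q\rceil,\qquad c=192m.$$
Fix a partition of $[K]$ into $m$ blocks of size at most $q$. When $Q=5K$ there is a single block.

> **Algorithm 2.** $\mathsf{Explore}$.
>
> 1. Choose a block uniformly and probe its diagonal. Let $V$ be the set of its nodes with self-loops, and $n=|V|$. If $n=0$, return $a_1$.
> 2. On $V$, use the graph $H(w,v)=G(w,v)\,\mathbb 1\{1+g_w\le2(1+g_v)\}$. A probe of $H$ costs at most one probe of $G$.
> 3. Give each $v\in V$ a key $\xi_v=c/U_v-g_v$, where the $U_v$ are independent and uniform on $(0,1]$. Queue the nodes with $\xi_v\ge1$ in decreasing order of $\lfloor\log_2\min\{\xi_v,4cn\}\rfloor$, breaking ties by index.
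> 4. Draw $B$ uniformly from $\{1,\dots,4n\}$. For each queued $v$ in turn, set $B\leftarrow B-\mathsf{Hold}(v,\min\{B,2n\})$, and return $v$ if $B=0$.
> 5. If the queue is exhausted, return $a_1$.

Step 2 prevents an action from relying on observers with much larger gaps. Step 3 implements inverse gap weighting (Abe and Long, 1999) at all scales at once: for every $\lambda\ge c$, we have $\xi_v\ge\lambda$ with probability $c/(\lambda+g_v)$. As a result, $\mathsf{Explore}$ does not need to know $\alpha$.

> **Algorithm 3.** SquareCB.P, with parameters $\gamma\ge2$, $Q\ge5$ and $\eta\in[0,1/4]$.
>
> In each round, obtain $\hat f_t(x_t,\cdot)$ and take exactly one of the following branches:
>
> - with probability $1/4$, play the output of $\mathsf{Explore}$;
> - with probability $\min\{1/4,\ 2/g_{a_2}\}$, play $a_2$;
> - with probability $\eta$, play the output of $\mathsf{Cover}$ (Algorithm 4);
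> - with the remaining probability, play $a_1$.
>
> Then feed the observed losses to the oracle.

### 3.2 Regret Bounds

#### 3.2.1 Strongly Observable Graphs

**Theorem 3.2** (Strongly observable graphs). *Suppose that $G_t$ is deterministic and strongly observable, with independence number at most $\alpha\le K$. Then Algorithm 3 with $\eta=0$ makes at most $\min\{Q,5K\}$ probes in round $t$, and*
$$\overline{\mathsf{dec}}_\gamma(p_t)\le O\Big(\frac{\alpha_Q\log(eK/\alpha)\log\gamma}{\gamma}\Big).$$
*If $G_t$ is undirected, the factor $\log\gamma$ can be removed.*

The proof is in Appendix A.2. Together with Lemma 2.1 and the trivial bound $2T$, it gives our main result.

**Corollary 3.3.** *If every $G_t$ is as in Theorem 3.2, then Algorithm 3 with $\eta=0$ and $\gamma=\max\{2,\sqrt{\alpha_QT/R}\}$ satisfies*
$$\mathbb E[\mathrm{Reg}_{\mathsf{CB}}]\le\tilde O\big(\sqrt{\alpha_QTR}\big).$$
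*In particular, the regret is $\tilde O(\sqrt{\alpha TR})$ whenever $Q\ge K$.*

The proof uses the independence number only through $\kappa\le2\alpha$. It therefore also covers stochastic self-aware graphs, with $\alpha$ replaced by the effective independence number $\min_{\epsilon\in(0,1]}\alpha(G^\epsilon)/\epsilon$ of Kocák et al. (2016). Here $G^\epsilon$ is the deterministic graph of entries that are at least $\epsilon$, so that $G\ge\epsilon G^\epsilon$. Appendix C tunes $\gamma$ in linear time when the independence numbers are unknown and vary.

#### 3.2.2 Weakly Observable Graphs

For nodes without self-loops we use a known technique, the coupled sampling of rows and columns (Grigoriadis and Khachiyan, 1995; Koufogiannakis and Young, 2014; see also Gupta et al., 2021). Given a bound $d$ on the weak domination number, let $r=\lceil d\log_2(2K^2)\rceil$.

> **Algorithm 4.** $\mathsf{Cover}$.
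>
> 1. Probe the diagonal, and let $\mathcal U$ be the set of nodes without self-loops. Set $\omega_a=1$ for all $a\in[K]$.
> 2. For $j=1,\dots,r$, draw $b_j$ in proportion to $\omega$. If $\mathcal U\ne\emptyset$, also draw $v$ uniformly from $\mathcal U$, double $\omega_a$ for every observer $a$ of $v$, and delete from $\mathcal U$ all nodes observed by $b_j$.
> 3. Return $b_j$ for a uniformly random $j\in[r]$.

**Theorem 3.4** (Weakly observable graphs). *Suppose that every $G_t$ is deterministic and weakly observable, with weak domination number at most $d$. Suppose that its nodes with self-loops induce a subgraph with independence number at most $\tilde\alpha\in[1,K]$. Run Algorithm 3 with $Q=5K$, $\gamma=\max\{16r,\sqrt{\tilde\alpha T/R},\,r^{1/3}(T/R)^{2/3}\}$ and $\eta=\sqrt{r/\gamma}$. Then*
$$\mathbb E[\mathrm{Reg}_{\mathsf{CB}}]\le\tilde O\big(d^{1/3}T^{2/3}R^{1/3}+\sqrt{\tilde\alpha TR}\big).$$
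*Each round uses $O(Kd\log K)$ probes. If $T\ge r^4R$, each round uses $O(K)$ probes in expectation.*

The proof is in Appendix A.3.

### 3.3 Implementation

We count arithmetic operations, logarithms, random draws and probes at unit cost, and exclude the time spent inside the oracle. The gaps and keys take $O(K)$ time. The queue is built by a bucket sort with $O(\log K)$ buckets. $\mathsf{Hold}$ does constant work per probe, and all its calls share a budget of at most $4K$.

With $\eta=0$, every round therefore takes **$O(K)$ time in the worst case**. The bounds on probes in Theorem 3.4 also hold for running time.

## 4 Lower Bounds

Call a learner *oracle-based* if it accesses $\mathcal F$ only through the predictions $\hat f_t$, and in each round feeds the oracle only losses observed in that round. It may know $K$, $T$, $R$ and the graph parameters, and may use unlimited computation. SquareCB, SquareCB.G and Algorithm 3 are oracle-based. An *instance* consists of a class, a realizable environment, and an oracle with regret at most $R$ on every sequence. All proofs are in Appendix B.

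**Fewer Probes.** Corollary 3.3 is optimal up to logarithmic factors at every budget.

**Theorem 4.1.** *Let $2\le\alpha\le K$, $Q\ge1$ and $R\ge16$. For every oracle-based learner with at most $Q$ probes per round, there is an instance with deterministic, undirected, self-aware graphs of independence number at most $\alpha$ on which*
$$\mathbb E[\mathrm{Reg}_{\mathsf{CB}}]\ge\Omega\big(\min\{T,\sqrt{\alpha_QTR}\}\big).$$

Thus the graph does not improve the worst-case rate until $Q$ exceeds $\alpha$, and its full benefit is reached at $Q\approx K$.

**Explicit Distributions.** When $\hat f=0$, the uniform distribution has value at most $(K-1)/\gamma$ on every self-aware graph. Writing down a distribution that is better by a constant factor is already expensive.

**Theorem 4.2.** *Let $K\ge32$ and $2\le\alpha\le K$. Suppose that an algorithm makes at most $Q$ probes and outputs a distribution $p$. Suppose that on every deterministic, undirected, self-aware graph $G$ of independence number at most $\alpha$, we have $\overline{\mathsf{dec}}_\gamma(p;0,G)\le K/(16\gamma)$ with probability at least $1/2$. Then $Q\ge\alpha K/32$.*

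When $\alpha$ is a sufficiently small constant fraction of $K$, Theorem 3.2 samples from such a distribution with $5K$ probes, while outputting one takes $\Omega(K^2)$.

**Weakly Observable Graphs.** Without strong observability, a linear worst-case budget is not enough.

**Theorem 4.3.** *There is a constant $C$ with the following property. Let $K$ be even, $R\ge16$, $C\log^2K\le d\le K$, and $K\le Q\le Kd/(C\log^2K)$. For every oracle-based learner with at most $Q$ probes per round, there is an instance as in Theorem 3.4, with $\tilde\alpha=1$, on which*
$$\mathbb E[\mathrm{Reg}_{\mathsf{CB}}]\ge\Omega\Big(\min\Big\{T,\sqrt{\frac{K^2TR}{Q\log K}}\Big\}\Big).$$

For example, let $d=K^{1/3}$ and $T=K^{1/2}R$, with $R$ polynomial in $K$. With $O(Kd\log K)$ probes per round the regret is $\tilde O(TK^{-1/18})$. With $Kd/(C\log^2K)$ probes it is $\Omega(T)$.

## 5 Related Work

The closest work is Zhang et al. (2023), from which we take the setting, the objective (1) and Lemma 2.1. Later regression-based methods handle graphs that must be learned (Zhang et al., 2024) and contextual partial monitoring (Balagopalan et al., 2026). These methods also construct their exploration distributions explicitly.

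More is known without contexts. Kocák et al. (2014) use implicit exploration to avoid computing dominating sets, and resampling to avoid computing probabilities. Cohen et al. (2016) show that stochastic losses can be handled without seeing the graph in advance. Lee and Yoo (2026) give a nearly linear-time perturbed-leader algorithm for weakly observable graphs. These learners keep statistics about individual actions across rounds. An oracle-based learner must instead guard against a prediction error at any action in any round, and Theorem 4.1 shows that this forces it to inspect the graph.

Every directed graph has a fractional dominating set of weight at most $2\alpha$ (Harutyunyan et al., 2018), so the content of Theorem 3.1 is algorithmic. Recursive local simulation of greedy algorithms goes back to Nguyen and Onak (2008) and Yoshida et al. (2009). Recursive sampling has been used for fractional matchings by Kapralov et al. (2020) and Cohen and Roghani (2026). For undirected graphs, Mahabadi et al. (2025) estimate the size of a maximal independent set with $\tilde O(K^{3/2})$ probes, a bound since improved by Mahabadi and Tarnawski (2026). We do not simulate an independent set. We define the weights to be the running times themselves, which makes the cost linear and allows directed graphs.

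## 6 Discussion

On strongly observable graphs, the regret rate of SquareCB.G is available at the asymptotic per-round cost of SquareCB. The price is one logarithmic factor in the coefficient. For directed graphs we obtain $\alpha\log K\log\gamma$, where the exact minimizer guarantees $\alpha\log(K\gamma)$. For undirected self-aware graphs we obtain $\alpha\log(eK/\alpha)$, where the closed form guarantees $\alpha$. We do not know whether this factor is needed with $O(K)$ probes. We have not optimized constants or run experiments.

Our regret lower bounds concern oracle-based learners, and say nothing about learners that can inspect $\mathcal F$. For weakly observable graphs, the complete trade-off among $Q$, $d$ and $T$ remains open.

## References

- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
- N. Alon, N. Cesa-Bianchi, O. Dekel, and T. Koren. Online learning with feedback graphs: Beyond bandits. COLT, 2015.
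- K. Balagopalan, H. Qin, K.-S. Jun, and C. Zhang. Efficient contextual partial monitoring with general function approximation. arXiv:2610.19804, 2026.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- A. Cohen, T. Hazan, and T. Koren. Online learning with feedback graphs without the graphs. ICML, 2016.
- E. Cohen and M. Roghani. Optimal LCA and sublinear estimation for bipartite matching in $\Delta^{O(1/\varepsilon)}$ queries. arXiv:2611.06024, 2026.
- D. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- M. Grigoriadis and L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*, 1995.
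- A. Gupta, G. Kehne, and R. Levin. Random order online set cover is as easy as offline. FOCS, 2021.
- A. Harutyunyan, T.-N. Le, A. Newman, and S. Thomassé. Domination and fractional domination in digraphs. *Electronic Journal of Combinatorics*, 2018.
- M. Kapralov, S. Mitrović, A. Norouzi-Fard, and J. Tardos. Space efficient approximation to maximum matching size from uniform edge samples. SODA, 2020.
- T. Kocák, G. Neu, and M. Valko. Online learning with noisy side observations. AISTATS, 2016.
- T. Kocák, G. Neu, M. Valko, and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. NeurIPS, 2014.
- C. Koufogiannakis and N. Young. A nearly linear-time PTAS for explicit fractional packing and covering linear programs. *Algorithmica*, 2014.
- J. Lee and H. Yoo. Nearly linear-time follow-the-perturbed-leader for weakly observable graph bandits. arXiv:2611.04307, 2026.
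- S. Mahabadi, M. Roghani, J. Tarnawski, and A. Vakilian. Sublinear metric Steiner forest via maximal independent set. arXiv:2510.11627, 2025.
- S. Mahabadi and J. Tarnawski. Improved sublinear algorithms for maximal independent set and metric Steiner forest. arXiv:2610.06053, 2026.
- S. Mannor and O. Shamir. From bandits to experts: On the value of side-observations. NeurIPS, 2011.
- T. Motzkin and E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 1965.
- H. Nguyen and K. Onak. Constant-time approximation algorithms via local improvements. FOCS, 2008.
- Y. Yoshida, M. Yamamoto, and H. Ito. An improved constant-time approximation algorithm for maximum matchings. STOC, 2009.
- M. Zhang, Y. Zhang, H. Luo, and P. Mineiro. Efficient contextual bandits with uninformed feedback graphs. arXiv:2402.08127, 2024.
- M. Zhang, Y. Zhang, O. Vrousgou, H. Luo, and P. Mineiro. Practical contextual bandits with feedback graphs. NeurIPS, 2023.

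## A Omitted Details in Section 3

We first recall why Lemma 2.1 holds. Take $f=f^\star(x_t,\cdot)$ and $b=\pi^\star(x_t)$ in (1). The conditional expected regret of round $t$ is then at most
$$\overline{\mathsf{dec}}_\gamma(p_t)+\frac\gamma4\,\mathbb E_t\sum_{a\in A_t}\big(\hat f_t(x_t,a)-f^\star(x_t,a)\big)^2.$$
By realizability, the last expectation equals the expected excess square loss of $\hat f_t$ over $f^\star$ in that round. These excess losses sum to at most $R$.

### A.1 Proof of Theorem 3.1

Fix in advance the random choices for every iteration of every possible recursive call. This couples the runs with different budgets.

**Lemma A.1.** *For $B\le B'$, we have $\mathsf{Hold}(v,B)=\min\{\mathsf{Hold}(v,B'),B\}$. Moreover,*
$$L_v=\min\{N_v,n\},\qquad N_v:=\inf\{i\ge1:\ Y_1+\dots+Y_i\ge i\},\tag{2}$$
*where the $Y_i$ are i.i.d. For each $w\in V$, with probability $H(w,v)/n$ the variable $Y_i$ is a fresh copy of $2L_w$. With the remaining probability it is 0.*

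*Proof.* We prove the first claim by induction on $B'$. The case $B=0$ is immediate, so let $1\le B\le B'$. Let $Y_i=0$ if the $i$-th probe made by $v$ returns 0. Otherwise, let $Y_i$ be the value that the $i$-th recursive call would return with budget $B'-1$. Put $\Sigma_i=Y_1+\dots+Y_i$ and $N=\inf\{i\ge1:\Sigma_i\ge i\}$.

Every recursive call has a budget $b$ between 0 and $B'-1$, so by induction it returns $\min\{Y_i,b\}$. Hence, if iteration $i$ is reached, it ends with $u=\min\{i+\Sigma_i,\,2i,\,B\}$. The procedure stops at the first $i$ with $i+\Sigma_i\ge\min\{2i,B\}$, and this $i$ is at most $N$.

If $i=N$, the procedure returns $\min\{2N,B\}$. If $i<N$, then $B\le i+\Sigma_i<2i<2N$, and it returns $B$. So $\mathsf{Hold}(v,B)=\min\{2N,B\}$ for every $B\le B'$, which proves the first claim.

Given the first claim, the same calculation applies to $B=2n$ with each $Y_i$ defined using budget $2n$. This gives (2). ∎

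*Proof of Theorem 3.1.* Since $1\le L_v\le n$, we have $1\le\|\mu\|_1\le n$.

**Step 1: every node is covered.** By Lemma D.2,
$$\mathbb P(N_v\le n)\le\mathbb EY_1=2(H^\top\mu)_v.$$
Since $H(v,v)=1$, we also have
$$\mathbb P(N_v>n)\le\mathbb P(L_v=n)\le\mu_v\le(H^\top\mu)_v.$$
Adding the two bounds gives $(H^\top\mu)_v\ge1/3$.

**Step 2: a node stops soon after it is covered.** For real $s\in[0,n]$, define
$$\mu_v(s)=\frac{\mathbb E\min\{L_v,s\}}n,\qquad\rho_v(s)=\sum_wH(w,v)\mu_w(s).$$
The function $\rho_v$ is continuous and nondecreasing, and $\rho_v(s)\le s$. Hence $s_v:=\max\{s\in[0,n]:\rho_v(s)\le1\}$ is at least 1. We claim that
$$\mu_v\le4\mu_v(s_v).\tag{3}$$

This is clear if $s_v=n$. Otherwise, write $s=s_v$ and $k=\lfloor s\rfloor$, so that $\rho_v(s)=1$ and $1\le k<n$. The variables $Z_i=\min\{Y_i,2s\}-1$ are i.i.d., are at most $2s$, and have mean $2\rho_v(s)-1=1$. Let
$$\tau=\inf\{j\ge1:\ Z_{k+1}+\dots+Z_{k+j}\ge k\}.$$
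Up to and including time $\tau$, this sum is at most $k+2s\le3s$. Wald's identity at the times $\min\{\tau,j\}$, followed by monotone convergence, gives $\mathbb E\tau\le3s$.

Since $Y_i\ge Z_i+1$ and $Y_i\ge0$, we have $Y_1+\dots+Y_{k+\tau}\ge k+\tau$. Therefore $L_v\le k+\tau$. The event $\{L_v>s\}=\{N_v>k\}$ depends only on $Y_1,\dots,Y_k$, so it is independent of $\tau$. It follows that
$$\mathbb EL_v\le\mathbb E\min\{L_v,s\}+3s\,\mathbb P(L_v>s)\le4\,\mathbb E\min\{L_v,s\},$$
which is (3).

**Step 3: the total weight.** For $s\in(0,n]$, define a vector $y^s$ by
$$y_v^s=\mathbb 1\{s\le s_v\}\,\frac sn\,\mathbb P(L_v>s).$$
Then $\|y^s\|_1\le s$, and $y^s_w\le\mu_w(s)$ for all $w$. If $y_v^s>0$, then $(H^\top y^s)_v\le\rho_v(s)\le1$. By the definition of $\kappa$,
$$\frac{\|y^s\|_1^2}\kappa\le(y^s)^\top Hy^s=\sum_vy_v^s(H^\top y^s)_v\le\|y^s\|_1.$$
Thus $\|y^s\|_1\le\min\{s,\kappa\}$. Since $\mu_v(s_v)=\frac1n\int_0^{s_v}\mathbb P(L_v>s)\,ds$, inequality (3) gives
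$$\|\mu\|_1\le4\int_0^n\frac{\|y^s\|_1}s\,ds\le4\int_0^n\min\Big\{1,\frac\kappa s\Big\}\,ds=4\kappa\ln\frac{en}\kappa.\qquad∎$$

### A.2 Proof of Theorem 3.2

We first reduce (1) to a bound on the average gap and a bound on each observation probability.

**Lemma A.2.** *Suppose that $\sum_ap_ag_a\le\Lambda$, and that $1/W_a\le\Lambda+\frac12\max\{g_a,g_{a_2}\}$ for all $a$. Then $\overline{\mathsf{dec}}_\gamma(p;\hat f,G)\le5\Lambda/\gamma$.*

*Proof.* By (1), it suffices to show for every $b$ that
$$\sum_ap_ag_a-g_b+\sum_a\frac{(p_a-\mathbb 1\{a=b\})^2}{W_a}\le5\Lambda.$$
Every $a\ne a_1$ has $g_a\ge g_{a_2}$. So the terms of the last sum with $a\notin\{a_1,b\}$ total at most $\sum_ap_a(\Lambda+g_a/2)\le3\Lambda/2$.

If $b=a_1$, the remaining term is at most $(1-p_{a_1})(\Lambda+g_{a_2}/2)\le3\Lambda/2$. The left side is then at most $4\Lambda$.

If $b\ne a_1$, the terms for $a_1$ and $b$ are each at most $\Lambda+g_b/2$. The left side is then at most $9\Lambda/2$. ∎

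Let $M$ be the largest value of $\|\mu\|_1$ over the blocks with $V\neq\emptyset$, and let $M=1$ if there are none.

**Lemma A.3.** *The output $a$ of $\mathsf{Explore}$ satisfies $\mathbb E[g_a]\le96mM$. Moreover, for every node $v$ with a self-loop,*
$$\mathbb E[G(a,v)]\ge\frac8{768mM+g_v}.$$

*Proof.* Condition on the block, and assume $V\ne\emptyset$. Draw independent variables $(L_v)_{v\in V}$ in advance, independently of the keys and of $B$. Assign to the queued nodes consecutive integer intervals of lengths $2L_v$, starting at 1. By Lemma A.1, step 4 returns $v$ exactly when the initial value of $B$ lies in the interval of $v$. Let $\nu_v$ be the probability of this event.

First,
$$\nu_v\le\mathbb P(\xi_v\ge1)\,\frac{\mathbb E[2L_v]}{4n}\le\frac{c\,\mu_v}{2(1+g_v)}.$$
Since $g_{a_1}=0$, the expected gap is at most $c\|\mu\|_1/2\le96mM$.

Next, let $\lambda$ be the smallest power of two that is at least $2c\|\mu\|_1$. Then $c\le\lambda\le4c\|\mu\|_1\le4cn$. Hence the nodes with $\xi_w\ge\lambda$ form a prefix of the queue, and $\mathbb P(\xi_w\ge\lambda)=c/(\lambda+g_w)$. The variable
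$$D_v=\sum_{w\ne v}2L_w\mathbb 1\{\xi_w\ge\lambda\}$$
has mean at most $2nc\|\mu\|_1/\lambda\le n$, so $\mathbb P(D_v\le2n)\ge1/2$.

If $\xi_v\ge\lambda$ and $D_v\le2n$, the whole interval of $v$ lies in $[1,4n]$. The variables $\xi_v$, $D_v$ and $L_v$ are independent, so
$$\nu_v\ge\frac c{\lambda+g_v}\cdot\frac12\cdot\frac{\mu_v}2.$$
If $H(w,v)>0$, then $1+g_w\le2(1+g_v)$, and hence $\lambda+g_w\le2(\lambda+g_v)$. Theorem 3.1 now gives
$$\sum_wG(w,v)\nu_w\ge\frac c{8(\lambda+g_v)}\sum_wH(w,v)\mu_w\ge\frac c{24(\lambda+g_v)}.$$
The block of $v$ is chosen with probability $1/m$. The claim follows from $c=192m$ and $\lambda\le768mM$. ∎

**Lemma A.4.** *Suppose that the subgraph induced by the nodes with self-loops has $\kappa\le2\alpha$, where $1\le\alpha\le K$. Let $J=2$ if $G$ is undirected, and $J=1+\lfloor\log_2(1+2\gamma)\rfloor$ otherwise. Then*
$$M\le\min\{q,\ 8J\alpha\ln(eK/\alpha)\}.$$

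*Proof.* Fix a block and $y\in\Delta(V)$. If $G$ is undirected, each edge is kept in at least one direction. Thus $H+H^\top\ge G$ on $V$, and $y^\top Hy\ge1/(4\alpha)$.

Otherwise, split $V$ into $J$ classes according to $\lfloor\log_2(1+g_v)\rfloor$. Within a class, $H$ and $G$ agree. Writing $y_j$ for the restriction of $y$ to class $j$,
$$y^\top Hy\ge\sum_jy_j^\top Gy_j\ge\sum_j\frac{\|y_j\|_1^2}{2\alpha}\ge\frac1{2J\alpha}.$$

In both cases $\kappa(H)\le\min\{2J\alpha,K\}$. The function $z\ln(eK/z)$ is increasing on $[1,K]$, so Theorem 3.1 and $n\le q$ complete the proof. ∎

*Proof of Theorem 3.2.* $\mathsf{Explore}$ makes at most $q+4n\le5q$ probes. We check the conditions of Lemma A.2 with $\Lambda=384mM$.

- The expected gap is at most $\frac14\cdot96mM+2\le\Lambda$.
- If $v$ has a self-loop, Lemma A.3 gives $W_v\ge2/(768mM+g_v)$. That is, $1/W_v\le\Lambda+g_v/2$.
- If $v\ne a_1$ has no self-loop, then $a_1$ observes it, so $W_v\ge p_{a_1}\ge1/4$.
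- If $a_1$ has no self-loop, then $a_2$ observes it, so $1/W_{a_1}\le\max\{4,g_{a_2}/2\}$.

Therefore
$$\overline{\mathsf{dec}}_\gamma(p_t)\le1920\,mM/\gamma.\tag{4}$$
Finally, $mq\le2K$ and $m\le20\max\{1,K/Q\}$. Lemma A.4 gives $mM=O(\alpha_QJ\log(eK/\alpha))$. ∎

### A.3 Proof of Theorem 3.4

Consider an iteration of $\mathsf{Cover}$ with $\mathcal U\ne\emptyset$. Condition on the current state and let $\theta=\mathbb E[G(b_j,v)]$. In expectation, the iteration multiplies $\|\omega\|_1$ by $1+\theta$ and $|\mathcal U|$ by $1-\theta$. The first update depends only on $v$ and the second only on $b_j$, and these two draws are independent. So $\|\omega\|_1|\mathcal U|$ is a supermartingale, with initial value at most $K^2$.

Suppose that $\mathcal U$ is nonempty at the end. Then each of the $r$ iterations doubled the weight of some member of a fixed weakly dominating set of size at most $d$. Hence $\|\omega\|_1\ge2^{r/d}\ge2K^2$. By Markov's inequality, this has probability at most $1/2$. The output therefore observes each node without a self-loop with probability at least $1/(2r)$.

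In Algorithm 3, such a node has $1/W_v\le2r/\eta=2\sqrt{r\gamma}$. The $\mathsf{Cover}$ branch adds at most $2\gamma\eta=2\sqrt{r\gamma}$ to the expected gap. Nodes with self-loops are handled by Lemma A.3 with $m=1$. So Lemma A.2 applies with $\Lambda=384M+2\sqrt{r\gamma}$, and Lemmas 2.1 and A.4 give
$$\mathbb E[\mathrm{Reg}_{\mathsf{CB}}]\le\tilde O\big(T\sqrt{r/\gamma}+\tilde\alpha T/\gamma+\gamma R\big).$$
For $T\ge rR$, substituting $\gamma$ proves the regret bound. For $T<rR$, the trivial bound $2T$ suffices.

$\mathsf{Cover}$ makes at most $K(2r+1)$ probes. The expected number of probes in a round is therefore $O(K+Kr^{3/2}/\sqrt\gamma)$. If $T\ge r^4R$, then $\gamma\ge r^3$, and this is $O(K)$. ∎

## B Omitted Details in Section 4

Consider a distribution over pairs $(G,b)$, where $G$ is a deterministic graph and $b$ is a node. Call it *$(Q,\varepsilon)$-hiding* if every algorithm that makes at most $Q$ probes and outputs a node $a$ satisfies
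$$\mathbb P\big(a=b\ \text{ or }\ G(a,b)=1\big)\le\varepsilon.$$

**Lemma B.1.** *Fix a $(Q,\varepsilon)$-hiding distribution with $\varepsilon\le1/2$, and let $R\ge16$. Every oracle-based learner with at most $Q$ probes per round has expected regret at least $\frac18\min\{T,\sqrt{TR/\varepsilon}\}$ on some instance whose graphs lie in the support of the distribution.*

*Proof.* Draw independent pairs $(G_t,b_t)$, and let $\delta=\min\{1,\sqrt{R/(4\varepsilon T)}\}$. Set
$$x_t=t,\qquad f^\star(t,a)=-\delta\,\mathbb 1\{a=b_t\},\qquad\ell_t=f^\star(t,\cdot),\qquad\mathcal F=\{0,f^\star\}.$$
The oracle predicts 0 until the cumulative square loss of 0 exceeds that of $f^\star$ by more than $R/2$. After that, it runs exponential weights on the two functions, started afresh.

At any context the two functions differ at only one action. So on any sequence, the excess loss grows by at most 2 per round, and the second phase has regret at most $8\ln2$ by Lemma D.3. The oracle's regret is thus at most $R/2+8\le R$.

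Call a round *blind* if the oracle is still in its first phase. Given the past and that round $t$ is blind, $(G_t,b_t)$ has its original law. The learner then observes $b_t$ with probability at most $\varepsilon$, and plays it with probability at most $1/2$.

Each observation of $b_t$ adds at most $\delta^2$ to the excess loss, and other observations add nothing. The excess accumulated in blind rounds therefore has mean at most $\varepsilon T\delta^2\le R/4$. By Markov's inequality, all rounds are blind with probability at least $1/2$.

Each blind round has conditional expected regret at least $\delta/2$, and no round has negative regret. The expected regret is thus at least $\delta T/4$. Some fixed sequence of pairs attains at least this average. ∎

### B.1 Proofs of Theorems 4.1 and 4.2

Give each node an independent uniform color from $[\alpha-1]$. Let $G_0$ join all nodes of equal color, with self-loops. Let $G_b$ be $G_0$ with all edges between $b$ and other nodes removed. Then $G_b$ is a disjoint union of at most $\alpha$ cliques.

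**Lemma B.2.** *Let $b$ be uniform. If an algorithm makes at most $Q$ probes to $G_b$ and outputs at most $s$ nodes, then its output contains $b$ with probability at most $2(s+4Q/\alpha)/K$.*

*Proof.* We may assume that the algorithm is deterministic and never probes the diagonal. Let $k=\lfloor(\alpha-1)/2\rfloor$. Mark a node when the algorithm issues its $(k+1)$-st probe involving that node, or when it outputs that node. Every run marks at most $s+2Q/(k+1)\le s+4Q/\alpha$ nodes.

Fix a node $v$ and the colors of all other nodes. This determines the run on $G_v$. Suppose that this run marks $v$. Before that moment, it has received answers to at most $k$ probes involving $v$. With probability at least $1-k/(\alpha-1)\ge1/2$, the color of $v$ differs from the colors of the other endpoints of those probes. In that case the run on $G_0$ is identical up to that moment, and also marks $v$. Hence
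$$\sum_v\mathbb P(v\text{ is marked on }G_v)\le2\sum_v\mathbb P(v\text{ is marked on }G_0)\le2(s+4Q/\alpha).$$
Dividing by $K$ proves the lemma. ∎

*Proof of Theorem 4.1.* In $G_b$, only $b$ observes $b$. By Lemma B.2 with $s=1$, the law of $(G_b,b)$ is $(Q,\,2(1+4Q/\alpha)/K)$-hiding.

Alternatively, take a fixed disjoint union of $\alpha$ cliques, and let $b$ be a representative of a uniformly chosen clique. This distribution is $(Q,1/\alpha)$-hiding for every $Q$.

The better of the two has $\varepsilon\le\min\{1/2,\,10/\alpha_Q\}$. Apply Lemma B.1. ∎

*Proof of Theorem 4.2.* On $G_b$ we have $W_b=p_b$, so (1) gives
$$\gamma\,\overline{\mathsf{dec}}_\gamma(p;0,G_b)\ge\frac{(1-p_b)^2}{p_b}\ge\frac1{p_b}-2.$$
Whenever the algorithm succeeds, $1/p_b\le K/16+2\le K/8$. The set $\{v:p_v\ge8/K\}$ has at most $K/8$ elements, and it contains $b$ with probability at least $1/2$. Lemma B.2 gives $\frac12\le\frac14+\frac{8Q}{\alpha K}$, which is the claim. ∎

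### B.2 Proof of Theorem 4.3

**Construction.** Let $n=K/2$. There are $n$ *observers*, which form a clique with self-loops, and $n$ *targets*, which have no outgoing edges. Each observer is independently a *hub* with probability $d/(8n)$. In the graph $G_0$, each hub observes each target independently with probability $\theta=16\ln n/d$, and other observers see no targets. Each observer–target entry thus has mean $\sigma=2\ln n/n$.

For a target $b$, let $G_b$ be $G_0$ with column $b$ set to zero. Let $G_{o,b}$ be $G_b$ with the edge $(o,b)$ added. Draw the observer $o$ and the target $b$ uniformly and independently.

Let $\mathcal E$ be the event that $G_0$ has fewer than $d$ hubs and that every target has an observer in $G_0$. By Markov's inequality and a union bound,
$$\mathbb P(\mathcal E)\ge1-\tfrac18-n(1-\sigma)^n\ge\tfrac12.$$
On $\mathcal E$, the graph $G_{o,b}$ is weakly observable with $\tilde\alpha=1$. The hubs together with $o$ form a weakly dominating set of size at most $d$. We show that the law of $(G_{o,b},b)$ given $\mathcal E$ is hiding.

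**Reduction to finding one entry.** Make the algorithm finish by reading the row and column of its output. It now makes at most $3Q$ probes, and it can succeed only if it probes $(o,b)$. We may assume that it is deterministic, respects this budget on every input, probes only observer–target entries, and never repeats a probe.

Let $Z_b(G)$ be the number of probes in column $b$ during the run on $G$. The runs on $G_{o,b}$ and $G_b$ agree until $(o,b)$ is probed. So, without conditioning on $\mathcal E$, the success probability is at most
$$\frac1{n^2}\sum_b\mathbb EZ_b(G_b).\tag{5}$$

**Few hubs are found.** Call a row *exposed* once a probe in it has returned 1. The rows are independent, and zeros only lower the posterior probability that a row is a hub. Hence, given the entries of $G_0$ read so far, an unread entry equals 1 with probability $\theta$ if its row is exposed, and with probability at most $\sigma$ otherwise.

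Let $k=\lfloor1/(4\theta)\rfloor$. For a large enough $C$, the hypotheses give $k\ge\log_2n$ and $3Q\sigma\le k/6$. The run on $G_b$ therefore exposes $k$ rows with probability at most $\binom{3Q}k\sigma^k\le2^{-k}\le1/n$.

Halt the algorithm as soon as $k$ rows are exposed, and write $Z'_b$ for the resulting counts. Since $Z_b\le n$, we have $\mathbb EZ_b(G_b)\le\mathbb EZ_b'(G_b)+1$.

**The empty column is rarely noticed.** Let $z=\lceil1/(4\sigma)\rceil\le n$, and fix $j\le z$. Condition on the transcript of the halted run on $G_b$, up to the moment when it issues its $j$-th probe in column $b$. This transcript depends only on entries of $G_0$ outside column $b$.

In $G_0$, the $j-1$ entries of column $b$ probed earlier are all zero with conditional probability at least $1-k\theta-(z-1)\sigma\ge1/2$. In that case, the run on $G_0$ is identical up to that moment. Thus
$$\mathbb P(Z_b'(G_b)\ge j)\le2\,\mathbb P(Z_b'(G_0)\ge j).$$
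Sum over $j\le z$, and use $Z_b'\le(n/z)\min\{Z'_b,z\}$ and $n/z\le8\ln n$. This gives
$$\sum_b\mathbb EZ_b'(G_b)\le16\ln n\sum_b\mathbb EZ_b'(G_0)\le48\,Q\ln n.$$

Hence (5) is at most $1/n+48Q\ln n/n^2$, and conditioning on $\mathcal E$ at most doubles it. Since $Q\ge K$, the distribution is $(Q,\varepsilon)$-hiding with $\varepsilon=O(Q\log K/K^2)$. For a large enough $C$, we have $\varepsilon\le1/2$. Lemma B.1 completes the proof. ∎

## C Adaptive Tuning of $\gamma$

Zhang et al. (2023) tune $\gamma$ by a doubling trick on the value of their program. We do not know that value, but one extra call to $\mathsf{Hold}$ can replace it.

**Proposition C.1.** *Suppose that the graphs are deterministic and strongly observable, with unknown independence numbers $\alpha_t$. Then $O(K)$ time and at most $8K$ probes per round suffice for*
$$\mathbb E[\mathrm{Reg}_{\mathsf{CB}}]\le\tilde O\Big(\sqrt{R\,\big(K+\mathbb E\textstyle\sum_t\alpha_t\big)}\Big).$$

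*Proof.* Assume $R\le T$, since otherwise the bound is trivial. Run Algorithm 3 with $Q=5K$ and $\eta=0$.

In each round, also form $V$ and $H$ as in $\mathsf{Explore}$, and compute $\hat M_t=\frac12\mathsf{Hold}(v,2n)$ for a uniform $v\in V$. Set $\hat M_t=1$ if $V$ is empty. This takes at most $3K$ further probes. We have $\hat M_t\le K$, and the conditional mean of $\hat M_t$ is the value of $M$ in round $t$.

Let $\gamma_0=\max\{2,\sqrt{K/R}\}$. Epoch $s\ge0$ uses $\gamma_s=2^s\gamma_0$ and a fresh copy of the oracle. It ends once the sum of its values $\hat M_t$ exceeds $\gamma_s^2R$. That sum is therefore at most $\gamma_s^2R+K\le2\gamma_s^2R$.

Whether a round belongs to epoch $s$ is determined before the round starts. By (4) and the proof of Lemma 2.1, the expected regret of epoch $s$, given that it is reached, is $O(\gamma_sR)$. The total expected regret is thus $O(R\,\mathbb E\gamma_{\mathrm{last}})$, where $\gamma_{\mathrm{last}}$ is the parameter of the final epoch.

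By the stopping rule, $\gamma_{\mathrm{last}}\le\gamma_0+2\sqrt{\sum_t\hat M_t/R}$. In particular, every parameter used is $O(\sqrt{KT})$, so Lemma A.4 gives $\mathbb E\hat M_t\le\tilde O(\mathbb E\alpha_t)$. Jensen's inequality completes the proof. ∎

## D Auxiliary Lemmas

**Lemma D.1** (Motzkin and Straus, 1965). *If $A$ is a deterministic, undirected, self-aware graph with independence number $\alpha$, then the minimum of $y^\top Ay$ over distributions $y$ is $1/\alpha$.*

For a directed self-aware graph $H$ with underlying undirected graph $A$, we have $H+H^\top\ge A$. Hence $\kappa(H)\le2\alpha$.

**Lemma D.2.** *If $Y_1,Y_2,\dots$ are i.i.d., nonnegative and integrable, then for every $n$,*
$$\mathbb P\Big(\max_{i\le n}\frac{Y_1+\dots+Y_i}i\ge1\Big)\le\mathbb EY_1.$$

This is Doob's maximal inequality applied to the sample means, which form a martingale in reverse order.

**Lemma D.3** (Cesa-Bianchi and Lugosi, 2006, Section 3.3). *For square loss with predictions and outcomes in $[-1,1]$, the exponentially weighted average of $N$ experts with learning rate $1/8$ has regret at most $8\ln N$ on every sequence.*
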